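# Tolerant Testing of Sparse Polynomials over the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many queries are needed to estimate how well a function $f:\mathbb R^n\to\mathbb R$ can be fitted by a polynomial with $k$ monomials. For the $\ell_1$-distance under the standard Gaussian distribution, with $\|f\|_2\le1$ and additive error $\varepsilon$, the answer is $\widetilde\Theta(k/\varepsilon^2)$. This holds for every degree bound, and also when the degree is unrestricted. The algorithm is non-adaptive, its query complexity is independent of $n$, and it needs function values only to precision $\Theta(\varepsilon)$. The lower bound holds for adaptive algorithms with exact queries.

This answers the question of Arora, Bhattacharyya, George John and Sen on tolerant testing of sparse polynomials and sparse linear functions. Their non-tolerant tester for degree $d$ makes $\widetilde O(d^5+d^2/\varepsilon+dk^3)$ queries at precision $2^{-2^n}$. Our main tool is a structure theorem: a $k$-sparse polynomial of bounded norm, of any degree, is close in probability to a sum of some of its own terms, each involving only $\mathrm{polylog}(k)$ variables.

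## 1 Introduction

A property tester decides from a few evaluations whether a function belongs to a given class or is far from it [BLR93]. For functions from $\mathbb R^n$ to $\mathbb R$, testers with dimension-free query complexity are known for linearity [FY20, AKM25] and for low degree [ABFKY23]. Arora, Bhattacharyya, George John and Sen [ABGS26] recently treated sparse representations. They asked whether their testers can be made *tolerant* in the sense of [PRR06], so that functions close to the class are also accepted. They also asked whether the precision requirement and the dependence on sparsity and degree can be improved, and whether the Gaussian distribution can be replaced by others.

Tolerance changes the nature of the problem. An exactly sparse polynomial can be recognized algebraically, from its values at the coordinatewise powers of one point [BT88, GJR10, ABGS26]. In high dimension, the higher powers of a Gaussian point lie in a set of tiny Gaussian measure. A function that is only close to a sparse polynomial may be arbitrary there. We give a different method, which answers all four questions for sparse polynomials.

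**Our problem setting.** Fix a known distribution $\mu$ on $\mathbb R$. Norms of functions on $\mathbb R^n$ are taken with respect to $\mu^n$, and
$$\mathsf{dist}(f,\mathcal C)=\inf_{p\in\mathcal C}\|f-p\|_1 .$$
An *$\eta$-approximate oracle* answers a query $x$ with any number within $\eta$ of $f(x)$. An *$(\varepsilon_1,\varepsilon_2)$-tolerant tester* distinguishes $\mathsf{dist}(f,\mathcal C)\le\varepsilon_1$ from $\mathsf{dist}(f,\mathcal C)\ge\varepsilon_2$ with probability at least $2/3$.

**Boundedness.** Distances scale with $f$, so a normalization is needed. We assume only that $f$ is measurable and $\|f\|_2\le1$. This replaces the pointwise bound on a ball assumed in [ABGS26]. If $\|f\|_2\le\sigma$ instead, our query bounds hold with $\varepsilon/\sigma$ in place of $\varepsilon$.

**Choice of reference distribution.** Our upper bounds apply to the following family.

**Definition 1.1.** A distribution $\mu$ is *$\kappa$-regular* if all its moments are finite and it has a density $\varphi$ with $\varphi(x)\le\kappa\,\varphi(tx)$ for all $x\in\mathbb R$ and $0<t\le1$.

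The standard Gaussian, the exponential distribution, and the uniform distributions on $[-1,1]$ and $[0,1]$ are $1$-regular. Every log-concave distribution with a density and mean zero is $e$-regular, because $\varphi(tx)\ge\min\{\varphi(0),\varphi(x)\}$ and $\sup\varphi\le e\,\varphi(0)$ [Fra97]. Throughout, $\mu$ is $\kappa$-regular and implied constants depend only on $\kappa$.

## 2 Our results

### 2.1 Tolerant testing of $k$-sparse polynomials

**Definition 2.1.** For $k\ge1$ and $d\in\{1,2,\dots,\infty\}$, let $\mathcal P_{k,d}$ be the class of real polynomials with at most $k$ monomials and total degree at most $d$. Let $\mathcal L_k$ be the class of *$k$-linear* functions $\sum_{i\in S}c_ix_i$, where $|S|\le k$.

Over fixed finite fields, sparse polynomials are testable by implicit learning [DLM+07, CGM11, Bsh22]. De, Mossel and Neeman [DMN19] gave tolerant testers for Boolean juntas and noted that their method extends to subclasses of juntas; see also [ITW21]. They later treated Boolean-valued functions of few Gaussian directions [DMN21]. Yaroslavtsev and Zhou [YZ20] estimate the squared $\ell_2$-distance to Fourier $k$-sparsity on the hypercube with $\widetilde O(k/\varepsilon^4)$ queries. Their analysis uses the orthogonality of characters, which real monomials lack.

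Over the reals, the sample-based testers of [CDS20, BDNSW25] assume that the input is a linear or multilinear polynomial plus independent noise. The closest work to ours is [ABGS26], which treats $\varepsilon_1=0$. We know of no earlier tolerant tester for $\mathcal P_{k,d}$ with query complexity independent of $n$.

**Theorem 2.2** (Informal, see Theorem 6.1). *For all $n,k,d$, the distance from $f$ to $\mathcal P_{k,d}$ can be estimated to within $\varepsilon+\eta$ using $O(k\log^4(k/\varepsilon)/\varepsilon^2)$ non-adaptive $\eta$-approximate queries. The same holds for $\mathcal L_k$ if $\mu$ has mean zero.*

In particular, $(\varepsilon_1,\varepsilon_1+\varepsilon)$-tolerant testing takes $\widetilde O(k/\varepsilon^2)$ queries whenever $\eta\le\varepsilon/4$. Precision of this order is necessary, since an oracle that always answers $0$ is valid for every function bounded by $\eta$.

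### 2.2 Lower bounds

**Theorem 2.3** (Informal, see Theorem 7.1). *Let $\mu=\mathcal N(0,1)$ and let $n$ be large enough. For every $d$, estimating the distance to $\mathcal P_{k,d}$ or to $\mathcal L_k$ to within $\varepsilon$ requires $\Omega\big(k/(\varepsilon^2\log^5(k/\varepsilon))\big)$ queries, even if they are adaptive and exact.*

A lower bound of $\Omega(\max\{d,k,1/\varepsilon\})$ is stated in [ABGS26] without a normalization of $f$. Theorem 2.2 shows that for normalized inputs no dependence on $d$ is needed.

| Result | Problem | Queries | Precision |
|---|---|---|---|
| [ABGS26] | $\mathcal P_{k,d}$, non-tolerant | $\widetilde O(d^5+d^2/\varepsilon+dk^3)$ | $\eta<\min\{\varepsilon,2^{-2^n}\}$ |
| Theorem 2.2 | $\mathcal P_{k,d}$, tolerant | $\widetilde O(k/\varepsilon^2)$, non-adaptive | $\eta\le\varepsilon/4$ |
| Theorem 2.3 | $\mathcal P_{k,d}$, tolerant | $\widetilde\Omega(k/\varepsilon^2)$, adaptive | $\eta=0$ |

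### Discussion

- Our results concern queries. The algorithm searches a list of $\exp(k\,\mathrm{polylog}(k/\varepsilon))$ candidates, and we make no claim of computational efficiency.
- The lower bound is for tolerant testing. It says nothing about the case $\varepsilon_1=0$.
- We do not treat general juntas, the third class of [ABGS26], or distributions whose support avoids the origin.

### 2.3 New technical contributions

The removal of the degree rests on the following statement.

**Theorem 2.4** (Informal, see Theorem 5.1). *Given $k$ and $\delta$, there is an explicit set of "light" monomials, each with $O(\log^3(k/\delta))$ variables and exponents at most $\mathrm{poly}(k/\delta)$, with the following property. If $p$ is $k$-sparse and $p^\flat$ is the sum of its light terms, then $\Pr[|p-p^\flat|>\delta\|p\|_1]\le\delta$.*

Over $\mathbb F_2$ the corresponding statement is immediate, because a long monomial usually vanishes. On $\{-1,1\}^n$ it is false, as a parity shows. In our setting a long monomial is usually much smaller than its norm. However, the terms of $p$ can be exponentially larger in $k$ than $p$ itself, as in a Chebyshev polynomial. Deleting a term could therefore destroy a large cancellation. The theorem identifies terms that can be deleted safely.

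### Organization of the paper

Section 3 outlines the proofs and Section 4 collects standard facts. Sections 5, 6 and 7 prove the structure theorem, the upper bound and the lower bound.

## 3 Technical Overview

**The structure theorem.** For a threshold $A$, group the terms of $p$ by their exponent vectors, treating all exponents above $A$ as equal. Müntz's distance formula bounds the cost of separating groups along one variable. A halving argument then shows that each group has norm at most $\exp(O(A\log^2 2k))\|p\|_1$. (Halving is a standard device for sparse polynomials over finite domains; see, e.g., [Bsh22].) If the exponents up to $A$ in a group have sum $s$, the group is typically $e^{-\Omega(s)}$ times its norm. It is therefore negligible once $s$ exceeds $A\cdot\mathrm{polylog}(k)$. Applying this at every $A$ leaves polylogarithmically many variables in each dyadic range of exponents.

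**The tester.** The structure theorem yields $\exp(\widetilde O(k))$ templates, each a sparse polynomial in $\widetilde O(k)$ variables, such that some renaming of some template is a nearly best fit. Finding the renaming would cost a factor $\log n$. Instead we give each variable one of $\mathrm{poly}(k/\varepsilon)$ random labels, give variables with equal labels nearly equal values, and fit the templates to the labels.

This follows the implicit learning approach of [DLM+07], with one query per sample as in [CGM11]. For tolerance we must show that identifying variables creates no spurious correlation with *any* small set of labels. We use low-degree influences, as in [DMN19], and a linear hash, in the spirit of [GOS+11]. A fourth-moment computation controls all sets of labels at once.

**The lower bound.** The hard input is a random sign pattern with local mean $\theta\sin\langle a,x\rangle$, where $\theta=\widetilde\Theta(\varepsilon)$. It correlates with a $k$-linear function when $a$ is sparse. When $a$ is spread out, the structure theorem shows that it correlates much less with every sparse polynomial. We hide the difference by moment matching, a method from statistics [LNS99, WY19]. Adaptivity is handled by bounding the law of the transcript for complex values of one coordinate of $a$.

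## 4 Preliminaries

**Notation.** Logarithms are natural unless a base is shown. We write $x^\alpha=\prod_ix_i^{\alpha_i}$, and $[t]_T$ for the point of $[-T,T]$ nearest to $t$. If $q$ is a polynomial in $K$ variables and $\iota:[K]\to[n]$ is injective, then $q^\iota(x)=q(x_{\iota(1)},\dots,x_{\iota(K)})$. The letter $\mathcal C$ denotes either $\mathcal P_{k,d}$ or, if $\mu$ has mean zero, $\mathcal L_k$.

**Observation 4.1.** *Adding variables on which $f$ does not depend leaves $\mathsf{dist}(f,\mathcal C)$ unchanged.*

*Proof.* The distance cannot increase. Conversely, let $p(x,y)\in\mathcal C$, where $y$ denotes the new variables. For $\mathcal P_{k,d}$, some fixed value of $y$ gives a member of the class that is at least as close to $f$. For $\mathcal L_k$, averaging over $y$ does so, by Jensen's inequality. ∎

Put $\psi(y,t)=|y-t|-|t|$. Then $|\psi(y,t)|\le|y|$, and $\psi$ is $1$-Lipschitz in $y$ and $2$-Lipschitz in $t$. If $|y|\le T$, then $\psi(y,t)=\psi(y,[t]_T)$. Hence
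$$\|f-p\|_1=\|p\|_1+\mathbb E\,\psi(f,[p]_T)\qquad\text{whenever }|f|\le T.\tag{1}$$
The tails of $p$ enter only through $\|p\|_1$, which does not depend on $f$.

**Fact 4.2** (Müntz's formula; see [BE95, Section 4.2]). *For distinct nonnegative integers $m,m_1,\dots,m_j$, the distance in $L^2[0,1]$ from $x^m$ to the span of the $x^{m_i}$ is*
$$\frac1{\sqrt{2m+1}}\prod_i\frac{|m-m_i|}{m+m_i+1}.$$

**Fact 4.3** ([Hau95]). *Let $V$ be a vector space of measurable functions on a probability space, with $\dim V\le k$, and let $0<\varepsilon\le T$. Then $\{[v]_T:v\in V\}$ can be covered by $e(k+1)(4eT/\varepsilon)^k$ balls of $\ell_1$-radius $\varepsilon$.*

This is Haussler's bound for classes of pseudo-dimension at most $k$. It applies because composition with a nondecreasing function does not increase pseudo-dimension [AB99, Chapter 11].

## 5 The Structure of Sparse Polynomials

Let $0<\delta\le1/2$. For a sufficiently large constant $C$, put
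$$L=\log(k/\delta),\qquad\Lambda=CL^2,\qquad D=\lceil Ck/\delta\rceil^3 .$$
For an integer $A\ge1$, call $x^\alpha$ *heavy at level $A$* if at least one of the following holds:

- **(H1)** $\sum_{i:\,\alpha_i\le A}\alpha_i>\Lambda A$;
- **(H2)** $A>D$ and $\alpha_i=A$ for some $i$.

A monomial is *light* if it is heavy at no level. Let $p^\flat$ be the sum of the light terms of $p$.

**Theorem 5.1.** *A light monomial has all exponents at most $D$, and involves at most $w=\lceil2\Lambda(2+\log_2D)\rceil=O(L^3)$ variables. For every $n$ and every $p\in\mathcal P_{k,\infty}$,*
$$\Pr_{x\sim\mu^n}\big[\,|p(x)-p^\flat(x)|>\delta\|p\|_1\big]\le\delta .$$

### 5.1 One variable

**Lemma 5.2.** *Let $X\sim\mu$ and $\lambda=1-1/(9\kappa)$.*

1. *If $cx^a$ is a term of a univariate polynomial $p$ with at most $k$ terms, then*
$$\|cx^a\|_1\le\kappa\sqrt{2a+3}\,\binom{2a+3+k}{k}^2\|p\|_1 .$$
2. *$(\mathbb E|X|^{1/2})^2\le\lambda\,\mathbb E|X|$.*
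3. *The density of $\log|X|$ is at most $\kappa$.*

*Proof.* Let $\varphi^*(x)=\sup_{t\ge1}\varphi(tx)$. Then $\varphi\le\varphi^*\le\kappa\varphi$, and $\varphi^*$ is nonincreasing in $|x|$ on each half-line. Decomposing it into level sets shows that $\varphi^*(x)\,dx$ is a positive mixture of Lebesgue measures on bounded intervals with an endpoint at $0$.

For part 1, it suffices to prove the inequality without the factor $\kappa$ on each such interval, and by scaling on $[0,1]$. Let $b_j$ be the other exponents of $p$. The polynomial $P(x)=\int_0^xp$ has $L^2[0,1]$-norm at most $\int_0^1|p|$, and it contains the term $cx^{a+1}/(a+1)$. By Fact 4.2,
$$\int_0^1|cx^a|=\frac{|c|}{a+1}\le\sqrt{2a+3}\,\prod_j\frac{a+b_j+3}{|a-b_j|}\int_0^1|p| .$$
The $j$-th factor is at most $1+(2a+3)/|a-b_j|$, and each value of $|a-b_j|$ occurs at most twice. So the product is at most $\prod_{l=1}^k(1+\frac{2a+3}l)^2=\binom{2a+3+k}k^2$.

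For part 2, a direct computation gives $\int_0^b(\sqrt x-c)^2dx\ge b^2/18=\frac19\int_0^bx\,dx$ for every $c$. Taking $c=\mathbb E|X|^{1/2}$ and mixing over intervals,
$$\mathrm{Var}\big(|X|^{1/2}\big)\ge\frac1\kappa\int(|x|^{1/2}-c)^2\varphi^*\ge\frac1{9\kappa}\int|x|\varphi^*\ge\frac{\mathbb E|X|}{9\kappa}.$$

For part 3, the density at $\log x$ is $x(\varphi(x)+\varphi(-x))\le\kappa\int_{-x}^x\varphi\le\kappa$. ∎

### 5.2 Isolating a group of terms

The *$A$-type* of $x^\alpha$ is the vector $(\min\{\alpha_i,A+1\})_{i\in[n]}$. For an $A$-type $\tau$, let $p_{A,\tau}$ be the sum of the terms of $p$ of that type. Put
$$\Gamma_A=\kappa(2A+3)^2\binom{2A+3+k}k^2,\qquad B_A=(k\Gamma_A)^{\lfloor\log_2k\rfloor}.$$
Since $\binom{j+k}k\le\min\{(k+1)^j,(j+1)^k\}$, we have both
$$\log B_A=O\big(A\log^2(2k)\big)\qquad\text{and}\qquad\log B_A=O\big(k\log(2k)\log(2A)\big).\tag{2}$$

**Lemma 5.3.** *If $p$ is $k$-sparse, then $\|p_{A,\tau}\|_1\le B_A\|p\|_1$ for every $A$ and $\tau$.*

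*Proof.* Let $\Pi_{i,a}p$ be the sum of the terms whose $A$-type has $i$-th entry $a$. We first note that
$$\|\Pi_{i,a}p\|_1\le\Gamma_A\|p\|_1 .$$
For $a\le A$, fix all variables except $x_i$, apply Lemma 5.2(1), and integrate. For $a=A+1$, subtract those $A+1$ projections from $p$; the factor $(2A+3)^2$ in $\Gamma_A$ covers the sum.

We show by induction on $t\le k$ that if $t$ types occur in $p$, then each group has norm at most $(k\Gamma_A)^{\lfloor\log_2t\rfloor}\|p\|_1$. This is trivial for $t=1$.

For $t\ge2$, call an occurring type $\tau$ *minor* if, for some $i$, at most $t/2$ of the occurring types have $i$-th entry $\tau_i$. For such a type, the induction hypothesis applied to $\Pi_{i,\tau_i}p$ gives
$$\|p_{A,\tau}\|_1\le\Gamma_A(k\Gamma_A)^{\lfloor\log_2t\rfloor-1}\|p\|_1 .$$
Two types that are not minor agree in every coordinate, so there is at most one such type. Its group equals $p$ minus the $t-1$ minor groups. The triangle inequality bounds its norm by $t\le k$ times the right-hand side above. ∎

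### 5.3 Proof of Theorem 5.1

By (H2), a light monomial has no exponent above $D$. By (H1), it has fewer than $2\Lambda$ exponents in $(A/2,A]$ for each $A$. Summing over $A=1,2,4,\dots,2^{\lceil\log_2D\rceil}$ bounds its number of variables by $w$.

For the second claim, assume $\|p\|_1=1$. Assign to each heavy term the least level $A$ at which it is heavy. The $A$-type of a term determines whether it is heavy at each level up to $A$. Hence all terms with that $A$-type are assigned the same level. It follows that $p-p^\flat$ is a sum of at most $k$ complete groups $p_{A,\tau}$, each heavy at its level $A$. By a union bound, it suffices to show that each such group $g$ satisfies
$$\Pr[|g|>\delta/k]\le\delta/k.\tag{3}$$

*Case (H1).* Write $g=x^\beta u$, where $x^\beta$ collects the variables with $\tau_i\le A$, and $u$ is a polynomial in the other variables. The two factors are independent, and $\sum_i\beta_i>\Lambda A$.

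Let $s=1/(2A)$. If $1\le b\le A$, then $sb\le1/2$. Monotonicity of power means and Lemma 5.2(2) give
$$(\mathbb E|X|^{sb})^{1/(sb)}\le(\mathbb E|X|^{1/2})^2\le\lambda\,\mathbb E|X|\le\lambda\,(\mathbb E|X|^b)^{1/b}.$$
Raise this to the power $sb$ and multiply over the nonzero exponents $b=\beta_i$. Using $\mathbb E|u|^s\le\|u\|_1^s$, Lemma 5.3 and the first bound in (2), we obtain
$$\mathbb E|g|^s\le\lambda^{s\sum_i\beta_i}\|g\|_1^s\le\lambda^{\Lambda/2}B_A^{1/(2A)}\le\lambda^{\Lambda/2}e^{O(L^2)} .$$
By Markov's inequality, the probability in (3) is at most $(k/\delta)\lambda^{\Lambda/2}e^{O(L^2)}$. This is at most $\delta/k$ for large $C$.

*Case (H2).* Write $g=x_i^Au$, where $u$ does not involve $x_i$. Then $|g|=ZY$, where
$$Z=|x_i|^A/\mathbb E|X|^A,\qquad Y=|u|\,\mathbb E|X|^A .$$
We have $\mathbb EZ=1$ and $\mathbb EY=\|g\|_1\le B_A$. Let $\theta=\delta/(3k)$. The events $Z>1/\theta$ and $Y>B_A/\theta$ each have probability at most $\theta$.

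By Lemma 5.2(3), the density of $\log Z$ is at most $\kappa/A$. With the second bound in (2), this gives
$$\Pr\big[\theta^2/B_A<Z\le1/\theta\big]\le\frac\kappa A\log\frac{B_A}{\theta^3}=O\!\left(\frac{kL\log(2A)}A\right)\le\theta,$$
where the last step uses $A>(Ck/\delta)^3$ and that $C$ is large. Outside these three events, $|g|\le\theta$. This proves (3). ∎

## 6 Tolerant $k$-Sparsity Testing

**Theorem 6.1.** *Let $0<\varepsilon\le1/2$ and $\eta\ge0$. There is an algorithm that, given an $\eta$-approximate oracle for $f:\mathbb R^n\to\mathbb R$ with $\|f\|_2\le1$, makes $O(k\log^4(k/\varepsilon)/\varepsilon^2)$ non-adaptive queries and outputs a number $\widehat\Delta$. With probability at least $2/3$, both of the following hold.*

- ***Completeness:*** $\widehat\Delta\le\mathsf{dist}(f,\mathcal C)+\varepsilon+\eta$.
- ***Soundness:*** $\widehat\Delta\ge\mathsf{dist}(f,\mathcal C)-\varepsilon-\eta$.

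We prove this with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. Put $T=1/\varepsilon$ and $L=\log(k/\varepsilon)$, and abbreviate $[t]_T$ to $[t]$. Take $w$ and $D$ from Theorem 5.1 with $\delta=\varepsilon^2$, and let $K=kw=O(kL^3)$. By Observation 4.1 we may assume $n\ge K$. The algorithm uses the following objects, none of which depends on $f$.

- **Templates.** Lemma 6.2 supplies a finite list $\mathcal T\subseteq\mathcal C$ of polynomials in $K$ variables.
- **Cells.** Let $M$ be the least prime that is at least $4kKT/\varepsilon$, and let $\mathbb F=\mathbb F_M$. Partition $\mathbb R$ into $M$ intervals of equal $\mu$-measure, indexed by $\mathbb F$. Let $\mathrm{cell}(x)$ list the indices of the intervals that contain the coordinates of $x$. For $q\in\mathcal T$ and $a\in\mathbb F^K$, let $g_q(a)=\mathbb E\big[\,[q(y)]\mid\mathrm{cell}(y)=a\big]$.
- **Labels and seeds.** Take $r$ and $\ell$ from Lemma 6.4 with $\gamma=\varepsilon/(2T)$. A *label* is a pair $v=(b,s)\in\mathcal V=[r]\times\mathbb F^\ell$, and $b$ is its *bucket*. A tuple of labels is *proper* if its buckets are distinct. A *seed* is a tuple $z=(z_1,\dots,z_r)$ with $z_b\in\mathbb F^{1+\ell}$. It gives the label $v=(b,s)$ the value $z(v)=\langle z_b,(1,s)\rangle\in\mathbb F$. For a tuple $u$ of labels, $z(u)$ is the tuple of their values.

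> **Algorithm 1: Estimate-$k$-Sparse**
>
> 1. Give the variables independent uniform labels $v_1,\dots,v_n$. For a seed $z$, write $a(z)=(z(v_1),\dots,z(v_n))$.
> 2. For $t=1,\dots,m$, where $m=\Theta(kL^4/\varepsilon^2)$, independently do the following. Draw a uniform seed $z^t$. Draw $x^t$ from $\mu^n$ conditioned on $\mathrm{cell}(x^t)=a(z^t)$. Query $x^t$, and let $Y_t$ be the answer clipped to $[-T,T]$.
> 3. Return the minimum, over $q\in\mathcal T$ and proper $u\in\mathcal V^K$, of
> $$\widehat S(q,u)=\|q\|_1+\frac1m\sum_{t=1}^m\psi\big(Y_t,\ g_q(z^t(u))\big).$$

### 6.1 Analyses of Subroutines

**Lemma 6.2** (Templates). *There is a list $\mathcal T\subseteq\mathcal C$ of polynomials in $K$ variables, with $\log|\mathcal T|=O(kL^4)$, that has the following property. If $n\ge K$, $|f|\le T$ and $\|f\|_1\le1$, then*
$$\|f-q^\iota\|_1\le\mathsf{dist}(f,\mathcal C)+30\varepsilon$$
*for some $q\in\mathcal T$ and some injection $\iota:[K]\to[n]$.*

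*Proof.* A polynomial of $\ell_1$-norm greater than $2$ is farther from $f$ than $0$ is. We may therefore replace any such candidate by $0$. For $p\in\mathcal C$ with $\|p\|_1\le2$, Theorem 5.1 gives
$$\|[p]-[p^\flat]\|_1\le2\delta+2T\delta\le3\varepsilon.\tag{4}$$

*Reducing to $K$ variables.* Choose $p\in\mathcal C$ with $\|p\|_1\le2$ and $\|f-p\|_1\le\mathsf{dist}(f,\mathcal C)+\varepsilon$. If $\mathcal C=\mathcal L_k$, then $p$ already has at most $K$ variables. Otherwise, let $J$ be a set of $K$ variables that contains those of $p^\flat$. Let $p_y\in\mathcal C$ be obtained by fixing the other variables to independent samples $y$ from $\mu$. Since $p^\flat$ is unaffected by this restriction,
$$\mathbb E_y\|p_y\|_1=\|p\|_1,\qquad\mathbb E_y\|[p_y]-[p^\flat]\|_1=\|[p]-[p^\flat]\|_1 .$$
By (1) and (4), $\mathbb E_y\|f-p_y\|_1\le\|f-p\|_1+12\varepsilon$.

Let $\mathcal Q$ be the set of members of $\mathcal C$ in $K$ variables with $\ell_1$-norm at most $2$. We have shown that some renaming of a member of $\mathcal Q$ is within $\mathsf{dist}(f,\mathcal C)+13\varepsilon$ of $f$.

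*Reducing to a finite list.* There are at most $(KD+1)^w$ light monomials in $K$ variables. So every $q^\flat$ with $q\in\mathcal Q$ lies in one of $(KD+1)^{wk}$ spaces of dimension at most $k$. By Fact 4.3, the functions $[q^\flat]$ are covered by $\exp(O(kL^4))$ balls of radius $\varepsilon$. With (4), this partitions $\mathcal Q$ into $\exp(O(kL^4))$ parts, within each of which $\|[q]-[q']\|_1\le8\varepsilon$.

From each part, put into $\mathcal T$ one polynomial whose norm is within $\varepsilon$ of the infimum over that part. By (1), replacing a member of $\mathcal Q$ by the representative of its part increases the distance to $f$ by at most $17\varepsilon$, under any renaming. ∎

**Lemma 6.3** (Cells). *For every $q\in\mathcal T$, we have $\|[q]-g_q\circ\mathrm{cell}\|_1\le\varepsilon$.*

*Proof.* Fix all variables but one. By Descartes' rule of signs, the derivative of $q$ is identically zero or has at most $2k-1$ real roots. So $[q]$ has total variation at most $4kT$ in that variable. Resampling the variable inside its interval therefore changes $[q]$ by at most $4kT/M$ in expectation. Resample the $K$ variables one at a time and apply Jensen's inequality. The total is at most $4kKT/M\le\varepsilon$. ∎

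For a function $F$ on $\mathbb F^n$, let $F_J$ be its average over the coordinates outside $J$. The next lemma shows that, for a suitable $J$, no choice of $K$ labels can predict the remainder $F-F_J$.

**Lemma 6.4** (Labels). *Given $K$, $M$ and $\gamma\in(0,1)$, there are $r\ge K$ and $\ell$, with $|\mathcal V|\le(KM/\gamma)^{O(1)}$, such that the following hold for every $n$.*

1. *For random labels and a random seed, $a(z)$ is within total variation distance $\gamma^2$ of uniform.*
2. *Let $F$ map $\mathbb F^n$ into the unit ball of a real Hilbert space, and let $J_0\subseteq[n]$ have size at most $K$. There is a set $J\supseteq J_0$ such that, with probability at least $0.98$ over the labels, $(v_i)_{i\in J}$ is proper and*
$$\mathbb E_z\Big\|\mathbb E\big[(F-F_J)(a(z))\,\big|\,z(u)\big]\Big\|^2\le\gamma^2\qquad\text{for every proper }u\in\mathcal V^K.\tag{5}$$

*Proof.* Set
$$\rho=1-\frac1{2K},\qquad\nu=\frac{\gamma^4}{10^8K^3M^2},\qquad h=\lceil2K\log(1/\nu)\rceil,\qquad r=100\big(K+\lceil h/\nu\rceil\big)^2 .$$
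Let $\ell$ be the least integer for which $\zeta:=rM^{4-\ell}\le\nu/(64r)$. The bound on $|\mathcal V|=rM^\ell$ follows.

*Step 1: four-wise independence.* Write $v_i=(b_i,s_i)$ and fix the buckets $b_i$. Draw four independent seeds. Except with probability $\zeta$, in every bucket the four vectors formed by their last $\ell$ coordinates are linearly independent. In that case, the four values of variable $i$ are the image of $s_i$ under a surjective affine map onto $\mathbb F^4$. The $s_i$ are independent and uniform. Hence the images of the four seeds under $a$ are jointly within total variation distance $\zeta$ of four independent uniform points of $\mathbb F^n$. In particular, part 1 holds.

*Step 2: the set $J$ and two functionals.* We use Fourier expansions with coefficients in the complexified Hilbert space. Define
$$\mathrm{Inf}_i=\sum_{\alpha:\ \alpha_i\ne0,\ |\mathrm{supp}\,\alpha|\le h}\|\widehat F(\alpha)\|^2,\qquad J=J_0\cup\{i:\mathrm{Inf}_i>\nu\}.$$
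Since $\sum_i\mathrm{Inf}_i\le h$, we have $|J|\le K+h/\nu$. So $(v_i)_{i\in J}$ is proper with probability at least $0.99$. Let $B=\{b_i:i\in J\}$ and $R=F-F_J$. Then $\|R\|\le2$ pointwise, and $R$ keeps exactly those Fourier coefficients of $F$ whose support is not contained in $J$.

Let $G$ be a function into the Hilbert space, defined on a product $E_1\times\dots\times E_r$ of finite $\mathbb F$-vector spaces. For a frequency $\sigma=(\sigma_1,\dots,\sigma_r)$, let $|\sigma|$ be its number of nonzero components. Define
$$U(G)=\sum_{\sigma:\ \sigma_b=0\ \forall b\notin B}\|\widehat G(\sigma)\|^2,$$
$$W_b^G(\xi)=\sum_{\sigma:\ \sigma_b=\xi}\rho^{|\sigma|-1}\|\widehat G(\sigma)\|^2\quad(\xi\neq0),\qquad Q(G)=\sum_{b\notin B}\sum_{\xi\ne0}W^G_b(\xi)^2 .$$
We apply these to $R$, with its coordinates grouped by bucket, and to the function $R\circ a$ on seeds.

*Step 3: the functionals are small for $R$.* Every frequency of $R$ involves a variable outside $J$, whose bucket lies in $B$ with probability at most $|J|/r$. Thus $\mathbb E\,U(R)\le\nu$.

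Let $\Xi=\sum_{|\mathrm{supp}\,\alpha|>h}\rho^{|\alpha|-1}\|\widehat R(\alpha)\|^2$, where $|\alpha|$ counts the buckets that meet the support of $\alpha$. Any $h+1$ variables fall into distinct buckets except with probability $(h+1)^2/r\le\nu$. Hence $\mathbb E\,\Xi\le\rho^h+\nu\le2\nu$.

If $b\notin B$ and $\xi\ne0$, then $\xi_i\neq0$ for some $i\notin J$, so $W_b^R(\xi)\le\nu+\Xi$. Moreover,
$$\sum_b\sum_{\xi\ne0}W^R_b(\xi)=\sum_\alpha|\alpha|\rho^{|\alpha|-1}\|\widehat R(\alpha)\|^2\le\frac1{1-\rho}=2K .$$
Therefore $\mathbb E\,Q(R)\le6K\nu$.

*Step 4: transfer to $R\circ a$.* We express both functionals as averages over at most four points. First, $U(G)=\mathbb E\langle G(y),G(y')\rangle$, where $y$ is uniform, and $y'$ agrees with $y$ on $B$ and is resampled elsewhere.

Next, for $\omega\in E_b$, let $C_b(\omega)=\mathbb E\langle G(y),G(y')\rangle$. Here $y$ is uniform, $y'_b=y_b+\omega$, and each other component is independently kept with probability $\rho$ and resampled otherwise. The Fourier coefficient of $C_b$ at $\xi\ne0$ is $W_b^G(\xi)$. By Parseval's identity, for independent uniform $\omega,\omega'$,
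$$\sum_{\xi\ne0}W^G_b(\xi)^2=\mathbb E\,C_b(\omega)^2-\mathbb E\,C_b(\omega)C_b(\omega').$$

Expand the products and condition on the choices of which components are kept. Each expectation now involves at most four evaluation points. In every bucket, their components are fixed linear combinations of four independent uniform vectors. In bucket $b$, these vectors are the components of the two base points, together with $\omega$ and $\omega'$. In any other bucket, they are the components of the two base points, together with two fresh samples.

The map $a$ acts linearly on each bucket separately, so it commutes with these combinations. The integrands are bounded by $16$ in absolute value. By Step 1, after averaging over the $s_i$, each expectation for $R\circ a$ is within $32\zeta$ of the corresponding one for $R$. There are at most $2r$ of them in $Q$, and $64r\zeta\le\nu$. Consequently,
$$\mathbb E\,U(R\circ a)\le2\nu,\qquad\mathbb E\,Q(R\circ a)\le7K\nu .$$

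*Step 5: all tuples at once.* The left side of (5) is the Fourier weight of $R\circ a$ on the span of the $K$ linear forms $z\mapsto z(u_j)$. A frequency $\sigma$ in this span has $|\sigma|\le K$, so $\rho^{|\sigma|-1}\ge1/2$. If it is not counted in $U$, then $\sigma_b=c\,(1,s)$ for some $c\ne0$ and some label $(b,s)$ of $u$ with $b\notin B$. There are fewer than $KM$ such pairs $(b,\sigma_b)$, and each has $W_b^{R\circ a}(\sigma_b)\le\sqrt{Q(R\circ a)}$. So the left side of (5) is at most
$$U(R\circ a)+2KM\sqrt{Q(R\circ a)} .$$
This bound does not depend on $u$. Its expectation is at most $2\nu+2KM\sqrt{7K\nu}\le\gamma^2/100$, and Markov's inequality completes the proof. ∎

### 6.2 Analysis of the tester

*Proof of Theorem 6.1.* Clipping is $1$-Lipschitz, and so is $\psi$ in its first argument. The oracle's errors therefore change every score $\widehat S(q,u)$ by at most $\eta$, and we may assume $\eta=0$. Since $\|f-[f]\|_1\le\|f\|_2^2/T\le\varepsilon$, we may also replace $f$ by $[f]$. Take $q_*$ and $\iota_*$ from Lemma 6.2, and let $J_0$ be the image of $\iota_*$.

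**Expected scores.** Let $S(q,u)$ be the expectation of $\widehat S(q,u)$ given the labels. We work in the Hilbert space $L^2([-T,T])$ with the uniform probability measure. For $|y|\le T$, let $\Phi(y)$ be the indicator of the interval between $0$ and $y$, and let $\Theta(y)=1-2\Phi(y)$. Both lie in the unit ball, and
$$\psi(y,t)=2T\,\langle\Phi(y),\Theta(t)\rangle\qquad(|y|,|t|\le T).$$
With $F(a)=\mathbb E[\Phi(f(x))\mid\mathrm{cell}(x)=a]$, this gives
$$S(q,u)=\|q\|_1+2T\,\mathbb E_z\big\langle F(a(z)),\ \Theta(g_q(z(u)))\big\rangle .$$
Apply Lemma 6.4(2) to $F$ and $J_0$, and suppose that its conclusion holds. By (5) and Cauchy–Schwarz, replacing $F$ by $F_J$ changes $S(q,u)$ by at most $2T\gamma=\varepsilon$.

For a proper $u$, define an injection $\iota_u:[K]\to[n+K]$ as follows. Put $\iota_u(j)=i$ if $u_j=v_i$ for some $i\in J$, and $\iota_u(j)=n+j$ otherwise. The set $\{v_i:i\in J\}\cup\{u_1,\dots,u_K\}$ has at most two labels in each bucket. Also, $(1,s)$ and $(1,s')$ are linearly independent when $s\ne s'$. So a random seed gives the labels in this set independent uniform values.

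Thus $(a(z)_J,z(u))$ has the same law as $(\mathrm{cell}(x_J),\mathrm{cell}(x_{\iota_u}))$ for $x\sim\mu^{n+K}$. The image of $\iota_u$ avoids $[n]\setminus J$, so
$$2T\,\mathbb E_z\big\langle F_J(a(z)),\Theta(g_q(z(u)))\big\rangle=\mathbb E_x\,\psi\big(f(x),\,g_q(\mathrm{cell}(x_{\iota_u}))\big),$$
where $f$ is viewed as a function of $n+K$ variables. By Lemma 6.3 and (1),
$$\big|S(q,u)-\|f-q^{\iota_u}\|_1\big|\le3\varepsilon\qquad\text{for all }q\in\mathcal T\text{ and all proper }u.\tag{6}$$

**Concentration.** By Lemma 6.4(1), $\mathbb EY_1^2\le1+T^2\gamma^2\le2$. So with probability at least $0.99$ over the labels, the conditional second moment of $Y_1$ is at most $200$. Fix such labels. The summands of $\widehat S(q,u)$ are then independent, are bounded by $T=1/\varepsilon$, and have variance at most $200$. Bernstein's inequality gives
$$\Pr\big[|\widehat S(q,u)-S(q,u)|>\varepsilon\big]\le2e^{-m\varepsilon^2/402}.$$
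There are at most $|\mathcal T|\,|\mathcal V|^K=\exp(O(kL^4))$ pairs $(q,u)$. For a large enough constant in $m$, all scores are within $\varepsilon$ of their expectations with probability at least $0.99$. All the events above hold together with probability at least $0.96$, and we now assume that they do.

**Completeness.** The tuple $u=(v_{\iota_*(j)})_{j\in[K]}$ is proper, and $\iota_u=\iota_*$. By (6) and Lemma 6.2, the output is at most $\mathsf{dist}(f,\mathcal C)+34\varepsilon$.

**Soundness.** Each $q^{\iota_u}$ is a member of $\mathcal C$ in $n+K$ variables. By (6) and Observation 4.1, every score is at least $\mathsf{dist}(f,\mathcal C)-4\varepsilon$.

**Query complexity.** The algorithm makes $m=O(kL^4/\varepsilon^2)$ queries, all chosen before any answer is read. ∎

## 7 Lower Bounds

In this section $\mu=\mathcal N(0,1)$ and $L=\log(k/\varepsilon)$.

**Theorem 7.1.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $k\ge1$ and $0<\varepsilon\le\varepsilon_0$, there is $n=O(kL^4)$ for which the following holds. Any adaptive algorithm with exact queries to $f:\mathbb R^n\to\{-1,1\}$ that distinguishes*
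$$\mathsf{dist}(f,\mathcal L_k)\le1-17\varepsilon\qquad\text{from}\qquad\mathsf{dist}(f,\mathcal P_{k,\infty})\ge1-9\varepsilon$$
*with probability at least $2/3$ makes $\Omega(k/(\varepsilon^2L^5))$ queries.*

Since $\mathcal L_k\subseteq\mathcal P_{k,d}\subseteq\mathcal P_{k,\infty}$, this implies Theorem 2.3. Observation 4.1 extends it to all larger $n$.

Take $w$ from Theorem 5.1 with $\delta=\varepsilon$, and set
$$K=kw,\qquad k'=\frac k{200},\qquad s=\frac1{\sqrt{2\log(1/\varepsilon)}},\qquad\theta=\frac{80\varepsilon}s,\qquad H=\frac{10^6}{s^2},$$
$$n=\lceil2KH\rceil,\qquad m=\lceil\log_2(1000n)\rceil,\qquad R=\sqrt{2\log(2n/\varepsilon^2)} .$$
We choose $\varepsilon_0$ so that $s\le1$ and $\theta\le1/4$. Note that $H$, $m$ and $R^2$ are all $O(L)$.

### 7.1 Construction of the hard instances

Partition $[-R,R]^n$ by a fine grid into boxes. For $a\in\mathbb R^n$, define a random function $f_a$ as follows. On the box with center $c$, it equals a random sign with mean $\theta\sin\langle a,c\rangle$, independently for different boxes. Outside the cube it equals $1$. We will use only finitely many vectors $a$, so one grid will serve for all of them.

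**Lemma 7.2.** *Fix $a$. If the grid is fine enough, then with probability at least $0.99$ both of the following hold.*

1. *If $a$ is $k$-sparse and $\frac12\le\|a\|_2^2\le4$, then $\mathsf{dist}(f_a,\mathcal L_k)\le1-17\varepsilon$.*
2. *If $\|a_J\|_2\le s/20$ for every set $J$ of size $K$, then $\mathsf{dist}(f_a,\mathcal P_{k,\infty})\ge1-9\varepsilon$.*

*Proof.* Let $\bar f(x)=\theta\sin\langle a,x\rangle$. We claim that with probability at least $0.99$,
$$\big\|\mathbb E[f_a-\bar f\mid x_J]\big\|_1\le\varepsilon\qquad\text{for every }J\text{ of size }K.\tag{7}$$
The complement of the cube has measure at most $\varepsilon^2$, so it contributes at most $2\varepsilon^2\le\varepsilon/2$. The error from replacing $x$ by the center of its box tends to $0$ with the mesh.

What remains, for fixed $x_J$, is a weighted sum of independent centered variables of variance at most $1$. The weights are Gaussian measures of disjoint boxes in the other $n-K\ge1$ coordinates. The variance of this sum is at most the largest weight, which also tends to $0$. There are finitely many sets $J$, so the claim follows from Markov's inequality.

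Assume (7). Since $f_a$ takes values $\pm1$, every polynomial $p$ satisfies
$$\|f_a-p\|_1=1+\|p-[p]_1\|_1-\mathbb E\,f_a[p]_1.\tag{8}$$

For part 1, take $p=s\langle a,x\rangle/\|a\|_2\in\mathcal L_k$. A Gaussian tail bound gives $\|p-[p]_1\|_1\le se^{-1/(2s^2)}\le\varepsilon$. Gaussian integration by parts gives
$$\mathbb E\,\bar fp=\theta s\|a\|_2\,e^{-\|a\|_2^2/2}\ge\theta s/4=20\varepsilon .$$
By (7), $\mathbb Ef_a[p]_1\ge\mathbb E\bar f[p]_1-\varepsilon\ge18\varepsilon$. Now apply (8).

For part 2, let $p\in\mathcal P_{k,\infty}$. If $\|p\|_1>2$, then $\|f_a-p\|_1>1$. Otherwise, Theorem 5.1 gives $\|[p]_1-[p^\flat]_1\|_1\le4\varepsilon$, and $p^\flat$ depends only on some set $J$ of $K$ variables. We have
$$\mathbb E[\bar f\mid x_J]=\theta\,e^{-\|a_{[n]\setminus J}\|_2^2/2}\sin\langle a_J,x_J\rangle,$$
whose $\ell_1$-norm is at most $\theta\|a_J\|_2\le4\varepsilon$. With (7), this gives $\mathbb Ef_a[p]_1\le9\varepsilon$. Apply (8) again. ∎

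**Lemma 7.3.** *Suppose $k'\ge10^6$. There are finitely supported distributions $\nu_{\rm yes}$ and $\nu_{\rm no}$ on $[-m\sqrt{H/k'},\,m\sqrt{H/k'}]$ with the same first $m$ moments, such that:*

- *$a\sim\nu_{\rm yes}^n$ satisfies the hypothesis of Lemma 7.2(1) with probability at least $0.97$;*
- *$a\sim\nu_{\rm no}^n$ satisfies the hypothesis of Lemma 7.2(2) with probability at least $0.99$.*

*Proof.* Let $t_*=k'/(KH)<1$, let $t_0=1$, and let $t_j=Hj^2$ for $1\le j\le m$. By Lagrange interpolation, every polynomial $P$ of degree at most $m$ satisfies
$$P(t_*)=\sum_{j=0}^m\omega_jP(t_j),\qquad\text{where }\omega_j=\prod_{0\le i\le m,\ i\ne j}\frac{t_i-t_*}{t_i-t_j}.$$
Clearly $\omega_0\ge1$. For $j\ge1$,
$$|\omega_j|\le\frac1{Hj^2-1}\prod_{1\le i\le m,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{Hj^2-1}\cdot\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le\frac4{Hj^2}.$$
Hence $\sum_{j\ge1}|\omega_j|\le7/H$. The positive measures
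$$\pi_{\rm yes}=\sum_{\omega_j>0}\omega_j\delta_{t_j},\qquad\pi_{\rm no}=\delta_{t_*}+\sum_{\omega_j<0}|\omega_j|\delta_{t_j}$$
have the same moments of orders $0,\dots,m$. Their common mass is at most $2$.

From either measure $\pi$, define a symmetric distribution $\nu$ as follows. For each atom $t$ of $\pi$, put total probability $k'\pi(\{t\})/(nt)$ on the two points $\pm\sqrt{t/k'}$. These probabilities sum to at most $2k'/(nt_*)\le1$, and the remainder goes to $0$. For $j\ge1$, the moment of $\nu$ of order $2j$ is $(k')^{1-j}n^{-1}\int t^{j-1}d\pi$. So the first $m$ moments of the two distributions agree.

In both cases, the coordinates that arise from $t_1,\dots,t_m$ contribute at most $7/H$ to $\|a\|_2^2$ in expectation. They therefore contribute at most $700/H$ with probability at least $0.99$. In the no case, this implies
$$\|a_J\|_2^2\le\frac{Kt_*}{k'}+\frac{700}H=\frac{701}H\le\frac{s^2}{400}\qquad\text{whenever }|J|=K .$$

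In the yes case, the expected number of nonzero coordinates is at most $2k'=k/100$. So $a$ is $k$-sparse with probability at least $0.99$. The number of coordinates that arise from $t_0$ is binomial with mean $\omega_0k'\in[k',2k']$. By Chebyshev's inequality, it lies in $[k'/2,3k']$ with probability at least $0.99$. Together these events give $\frac12\le\|a\|_2^2\le4$. ∎

### 7.2 Indistinguishability

*Proof of Theorem 7.1.* Put $\varrho=2m\sqrt{H/k'}$ and
$$N_0=\frac1{(2\theta\varrho R)^2}=\frac{k'}{16\,\theta^2m^2HR^2}=\Omega\!\left(\frac k{\varepsilon^2L^5}\right).$$

In each of the two cases below, we give two input distributions that satisfy the respective promises with probability at least $0.96$. A correct algorithm accepts them with probabilities that differ by at least $1/4$. By fixing its coins, we may assume that it is deterministic. Queries outside the cube and repeated queries to a box reveal nothing, so we may also assume that it queries exactly $N$ distinct boxes. For a fixed $a$, the answers $y\in\{-1,1\}^N$ then have probability
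$$P_a(y)=\prod_{t=1}^N\frac{1+y_t\,\theta\sin\langle a,c_t\rangle}2,$$
where the center $c_t\in[-R,R]^n$ is determined by $y_1,\dots,y_{t-1}$.

*Case $\varrho R>1$.* Use $a=e_1$ and $a=0$, which satisfy the hypotheses of the two parts of Lemma 7.2. Each answer contributes at most $\theta^2$ to the Kullback–Leibler divergence of $P_{e_1}$ from $P_0$. By Pinsker's inequality, $N\ge1/(8\theta^2)\ge N_0/2$.

*Case $\varrho R\le1$.* Then $k'\ge H\ge10^6$, so we can use the distributions of Lemma 7.3. They are supported on $[-\varrho/2,\varrho/2]$. Suppose that $N\le N_0$.

Fix real values for all coordinates of $a$ except one, and let the remaining coordinate be a complex variable $\xi$. The formula for $P_a$ defines an entire function $P(\xi)$ with values in $\ell_1(\{-1,1\}^N)$. If $|\xi|\le\varrho$, then each number $\zeta=\theta\sin\langle a,c_t\rangle$ satisfies
$$|\mathrm{Re}\,\zeta|\le\theta\cosh1\le\tfrac12,\qquad|\mathrm{Im}\,\zeta|\le\theta\sinh(\varrho R)\le2\theta\varrho R .$$
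Hence $|1\pm\zeta|\le1\pm\mathrm{Re}\,\zeta+(\mathrm{Im}\,\zeta)^2$, and
$$\frac{|1+\zeta|+|1-\zeta|}2\le1+\frac1{N_0}.$$
Summing over $y_N,y_{N-1},\dots,y_1$ in this order gives $\|P(\xi)\|_{\ell_1}\le(1+1/N_0)^N\le e$. By Cauchy's estimate, the $j$-th Taylor coefficient of $P$ at $0$ has norm at most $e\varrho^{-j}$.

The first $m$ moments of the two distributions agree, and both are supported on $[-\varrho/2,\varrho/2]$. Therefore
$$\big\|\mathbb E_{\xi\sim\nu_{\rm yes}}P(\xi)-\mathbb E_{\xi\sim\nu_{\rm no}}P(\xi)\big\|_{\ell_1}\le2e\sum_{j>m}2^{-j}=2e\,2^{-m}.$$
This holds for all real values of the other coordinates. Change the coordinates from $\nu_{\rm yes}$ to $\nu_{\rm no}$ one at a time. The two laws of the answers then differ by at most $2en2^{-m}<0.01$ in $\ell_1$-norm, which contradicts the gap of $1/4$. Thus $N>N_0$. ∎
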